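\documentclass[twoside,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,booktabs,microtype}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}
\newcommand{\K}{\mathrm{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\Fmt}[3]{\ensuremath{{#1}{\times}{#2}{\times}{#3}}}
\newcommand{\FMMA}[4]{\ensuremath{\langle{#1}{\times}{#2}{\times}{#3}\,{:}\,{#4}\rangle}}
\DeclareMathOperator{\Trace}{Trace}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Question}[section]

\title{A non-commutative matrix multiplication algorithm with rational coefficients
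and exponent below~\(2.724\) for a~\(\Fmt{216}{216}{272}\) base case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Exact matrix multiplication algorithms with an explicit base case of moderate size
have improved slowly. The rational \(48\)-multiplication algorithm for
\(4{\times}4\) matrices has exponent~\(2.793\). Trilinear aggregation stayed
near~\(2.773\) from 1982 to 2025 and has recently reached~\(2.759\).

We give an algorithm with rational coefficients that multiplies a \(216{\times}216\)
matrix by a \(216{\times}272\) matrix with \(2\,810\,668\) non-commutative
multiplications. Its exponent is below~\(2.724\). We also reach \(2.752\) for the
format \(\Fmt{36}{36}{136}\) and \(2.717\) for \(\Fmt{1296}{1296}{544}\). These three
algorithms are built from the known \(56\)-multiplication algorithm for
\(\Fmt{6}{6}{2}\). From the algorithms of Hopcroft and Kerr we obtain \(2.734\) for
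square matrices of size~\(729\). From the schoolbook algorithm we obtain \(2.734\)
for \(\Fmt{1024}{1024}{729}\) with integer coefficients, hence over every ring.

All of them come from one closed formula, which we call folding. It applies to any
algorithm over an infinite field with \(r>(m+k-1)n\) multiplications for the format
\(\Fmt{m}{k}{n}\), and keeps its field of coefficients. It identifies the products
of a tensor power that lie in one orbit of a permutation group. We count
multiplications only, and we do not improve the asymptotic bound on~\(\omega\).
\end{abstract}

\section{Introduction}
Since Strassen~\cite{Strassen}, a fast matrix product has been specified by a base
case, that is, a non-commutative algorithm that multiplies an \(m{\times}k\) matrix
by a \(k{\times}n\) matrix with \(r\) multiplications. Recursion turns it into an
\(O(N^{\tau})\) algorithm for \(N{\times}N\) matrices, where
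\(\tau=3\log r/\log(mkn)\) is the \emph{exponent} of the base case~\cite{HM}. The
infimum~\(\omega\) of these exponents is now known to be at
most~\(9/4\)~\cite{OpenAI,ABZ}, by arguments on very large tensor powers. Base cases
small enough to be written down remain far from this value.

Dumas, Pernet and Sedoglavic~\cite{DPS} made the \(4{\times}4\) algorithm
of~\cite{AlphaEvolve} rational; its exponent is~\(2.7925\). Smirnov's
\(\Fmt{3}{3}{6}\) algorithm~\cite{Smirnov} has exponent~\(2.7743\). Pan~\cite{Pan}
obtained \(2.7734\) in size~\(44\). Schwartz and Zwecher~\cite{SZ} lowered this
to~\(2.7732\), which was then the record for base cases smaller than~\(1000\). The
best explicit value that we know of in this range is
\(\log_{32}14197\approx2.7587\), due to Khoruzhii et al.~\cite{LITA}. Solomonik and
Bl\"aser~\cite{SB} go lower for batches of independent products, for instance
\(14\) or \(105\) of them.

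We present here exact rational algorithms for a \emph{single} product, with
exponents \(2.724\) in dimensions below~\(300\) and \(2.717\) in dimensions
below~\(1300\). The starting point is the rational \(\Fmt{3}{4}{7}\) algorithm
displayed in the appendix of~\cite{DPS}. Ignoring the second column of~\(\mat A\) and
the last column of~\(\mat B\), its thirty-fifth product reads
\[
(a_{33}-a_{11})\otimes(b_{32}-b_{13})\otimes(c_{13}+c_{32}).
\]
It contributes two monomials of the matrix product, and exchanging their roles
leaves it unchanged. In~\cite{DPS}, a group permutes the products and generates them
from a few seeds. We use a group in the opposite way: we arrange for all the products
of an orbit to be merged into one. The number of multiplications is then divided by
nearly the order of the group.

The ingredients have earlier sources. The auxiliary inner product of
\cref{lem:marker} is that of Sch\"onhage~\cite{Schonhage} and of Coppersmith and
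Winograd~\cite{CW}; see~\cite{AL} for a recent treatment. They use it in approximate
algorithms and in the limit of large powers. Homogeneous parts of such powers give
exact algorithms for independent products in~\cite{FJM,SB}, and the indexing by
subsets of equal size appears in the two-families construction of~\cite{CKSU}. Cohn
and Umans~\cite{CU} pass to the orbits of a symmetric group to bound the support rank
of a single product. What is new here is the exact formula of \cref{thm:fold}, which
needs only a small permutation group and yields a single product, and the bounds that
follow from it.

\Cref{sec:markers} sets up the decompositions that we need. \Cref{sec:fold} proves
the folding formula and \cref{sec:algorithms} applies it. \Cref{sec:LRP} gives the
resulting algorithms in matrix form. \Cref{sec:recursion} compares folding with plain
recursion, in particular for the \(48\)-multiplication algorithm. Finally,
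\cref{sec:integer} presents an algorithm with integer coefficients.

\section{Tensor decompositions with a marker}\label{sec:markers}
\subsection{Decompositions and their exponent}
Let \(\K\) be a commutative ring. Throughout, \(\mat A\), \(\mat B\) and \(\mat C\)
are matrices of sizes \(m{\times}k\), \(k{\times}n\) and \(n{\times}m\).

\begin{definition}
A \emph{decomposition} of format \(\Fmt{m}{k}{n}\) over \(\K\) is a finite family
\((a_p,b_p,c_p)_{p\in\mathcal P}\) of triples of linear forms such that
\begin{equation}\label{eq:dec}
\Trace(\mat A\mat B\mat C)=\sum_{p\in\mathcal P}a_p(\mat A)\,b_p(\mat B)\,c_p(\mat C).
\end{equation}
An index \(p\) is \emph{idle} if \(a_p=0\) and \emph{active} otherwise. We write
\(\FMMA{m}{k}{n}{r}\) for a decomposition with \(r\) terms.
\end{definition}

A decomposition \(\FMMA{m}{k}{n}{r}\) computes \(\mat A\mat B\) with \(r\)
multiplications over any \(\K\)-algebra, commutative or not. One over \(\QQ\) can
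thus be used in any ring where its finitely many denominators are invertible. By the
symmetries of the trace, \(m\), \(k\) and \(n\) may be permuted freely.

Idle terms contribute nothing to \eqref{eq:dec}, and we only introduce them on
purpose. A given decomposition over an infinite field may be assumed to have none,
since an idle term can be deleted and an active one split in two.

\subsection{Markers}
The \(r\) products of a decomposition live in a space of dimension~\(r\), of which
the inputs use only a small part. The next definition records an inner product placed
in the unused part.

\begin{definition}\label{def:marker}
A \emph{marker of width \(w\)} for a decomposition
\((a_p,b_p,c_p)_{p\in\mathcal P}\) consists of scalars \(\kappa_p\), linear forms
\(y_p\) on \(\K^{1\times w}\) and linear forms \(z_p\) on \(\K^{w\times1}\), for
\(p\in\mathcal P\), such that
\begin{gather}
\sum_{p}\kappa_p\,b_p\otimes c_p=0,\qquad
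\sum_{p}\kappa_p\,b_p\otimes z_p=0,\qquad
\sum_{p}\kappa_p\,y_p\otimes c_p=0,\label{eq:M1}\\
\sum_{p}\kappa_p\,y_p(\mat Y)\,z_p(\mat Z)=\mat Y\mat Z
\qquad\text{for all }\mat Y\in\K^{1\times w},\ \mat Z\in\K^{w\times1}.\label{eq:M2}
\end{gather}
\end{definition}

The following example is in substance Sch\"onhage's identity~\cite{Schonhage}.

\begin{example}\label{ex:outer}
Take the schoolbook decomposition \(\FMMA{4}{4}{1}{16}\) over \(\mathbb Z\), with
\(a_{ij}=\mat A_{ij}\), \(b_{ij}=\mat B_j\) and \(c_{ij}=\mat C_i\). Add one idle
index~\(*\) with \(b_*=\sum_j\mat B_j\) and \(c_*=\sum_i\mat C_i\). Put
\(\kappa_{ij}=1\) and \(\kappa_*=-1\). Index the nine coordinates of \(\mat Y\) and
\(\mat Z\) by \(\{1,2,3\}^2\). For \(i,j\le3\) set
\[
y_{ij}=\mat Y_{ij},\qquad y_{i4}=-\sum_{j'\le3}\mat Y_{ij'},\qquad
z_{ij}=\mat Z_{ij},\qquad z_{4j}=-\sum_{i'\le3}\mat Z_{i'j},
\]
and let all the other forms \(y_p\) and \(z_p\) be zero. The first relation
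of~\eqref{eq:M1} reads \(\sum_{i,j}\mat B_j\mat C_i=b_*c_*\). The other two hold
because \(\sum_iz_{ij}=0\) for each \(j\) and \(\sum_jy_{ij}=0\) for each~\(i\).
Finally, \(y_pz_p\) is non-zero only for \(p\in\{1,2,3\}^2\), which
gives~\eqref{eq:M2}. So this is a marker of width~\(9\).
\end{example}

Markers exist in general, by the argument of Coppersmith and Winograd~\cite{CW}. We
include the proof in the form that we need.

\begin{lemma}\label{lem:marker}
Let \(\K\) be an infinite field. Consider a decomposition \(\FMMA{m}{k}{n}{r}\) over
\(\K\) without idle terms, and suppose that
\begin{equation}\label{eq:w}
w=r+n-(m+k)\,n
\end{equation}
is positive. After the addition of \(n\) idle terms, the decomposition has a marker
of width \(w\) over~\(\K\).
\end{lemma}

\begin{proof}
Each \(a_p(uv^{\intercal})\) is a non-zero polynomial in \((u,v)\in\K^m\times\K^k\).
As \(\K\) is infinite, we can choose \(u\) and \(v\) such that all the scalars
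\(\kappa_p=a_p(uv^{\intercal})\) are non-zero. By~\eqref{eq:dec},
\[
\sum_p\kappa_p\,b_p(\mat B)\,c_p(\mat C)=\Trace(uv^{\intercal}\mat B\mat C)
=\sum_{j=1}^{n}(v^{\intercal}\mat B)_j\,(\mat Cu)_j.
\]
For each \(j\le n\), add an idle index \(p\) with
\(b_p(\mat B)=(v^{\intercal}\mat B)_j\), \(c_p(\mat C)=(\mat Cu)_j\) and
\(\kappa_p=-1\). The enlarged index set \(\mathcal P\) has \(r+n\) elements, and the
first relation of~\eqref{eq:M1} now holds.

Equip \(\K^{\mathcal P}\) with the non-degenerate symmetric form
\((\eta,\zeta)=\sum_p\kappa_p\eta_p\zeta_p\). Let \(\mathfrak B\) and
\(\mathfrak C\) be the images of the maps \(\mat B\mapsto(b_p(\mat B))_p\) and
\(\mat C\mapsto(c_p(\mat C))_p\). Their dimensions are at most \(kn\) and \(mn\), and
we have just seen that \(\mathfrak B\subseteq\mathfrak C^{\perp}\). The pairing
\(\mathfrak C^{\perp}\times\mathfrak B^{\perp}\to\K\) has left kernel
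\(\mathfrak C^{\perp}\cap\mathfrak B=\mathfrak B\). Its rank is therefore
\(r+n-\dim\mathfrak C-\dim\mathfrak B\ge w\). So there are vectors
\(\eta^1,\dots,\eta^w\in\mathfrak C^{\perp}\) and
\(\zeta^1,\dots,\zeta^w\in\mathfrak B^{\perp}\) with
\((\eta^i,\zeta^j)=\delta_{ij}\). The forms
\[
y_p(\mat Y)=\sum_{i=1}^{w}\eta^i_p\,\mat Y_i,\qquad
z_p(\mat Z)=\sum_{j=1}^{w}\zeta^j_p\,\mat Z_j
\]
satisfy the last two relations of~\eqref{eq:M1}, as well as~\eqref{eq:M2}.
\end{proof}

The \(r+n\) points of \(\mathcal P\) thus carry either the matrix product or an inner
product of length~\(w\). They do not compute both at once, because sums such as
\(\sum_pa_p\otimes y_p\otimes z_p\) are not controlled. This raises the following
question.

\begin{problem}\label{q:main}
Can a marker lower the exponent of an exact algorithm for a single product, within
three or four levels of recursion?
\end{problem}

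\section{Folding a tensor power by a permutation group}\label{sec:fold}
In this section \(\K\) is any commutative ring. We fix a decomposition
\((a_p,b_p,c_p)_{p\in\mathcal P}\) of format \(\Fmt{m}{k}{n}\), with \(r\) active and
\(t\) idle indices, and a marker \((\kappa_p,y_p,z_p)_{p\in\mathcal P}\) of
width~\(w\).

\subsection{The marker isolates one position}
\begin{notation}
Let \(I\) be a set of \(e\) \emph{positions}, let \(S\subset I\) have \(h\) elements
with \(0<h<e\), and put \(d=e-h\). A \emph{word} is a map \(x\colon I\to\mathcal P\).
The target format is
\[
\Fmt{m^{d}}{k^{d}}{(n^{d}w^{h})}.
\]
Its three matrix spaces are spanned by the Kronecker products
\(\mat A=\bigotimes_{i\notin S}\mat A_i\), \(\mat B=\bigotimes_{i\in I}\mat B_i\) and
\(\mat C=\bigotimes_{i\in I}\mat C_i\). For \(i\notin S\), the factors \(\mat A_i\),
\(\mat B_i\) and \(\mat C_i\) have sizes \(m{\times}k\), \(k{\times}n\) and
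\(n{\times}m\). For \(i\in S\), \(\mat B_i\) is a row and \(\mat C_i\) a column, both
of length~\(w\). On such matrices, the target trilinear form is
\begin{equation}\label{eq:target}
\mathcal T(\mat A,\mat B,\mat C)=\Trace(\mat A\mat B\mat C)
=\prod_{i\notin S}\Trace(\mat A_i\mat B_i\mat C_i)\prod_{i\in S}\mat B_i\mat C_i.
\end{equation}
Each word \(x\) defines three linear forms on these spaces:
\begin{align*}
\alpha_x(\mat A)&=\prod_{i\notin S}a_{x(i)}(\mat A_i)\prod_{i\in S}\kappa_{x(i)},\\
\beta_x(\mat B)&=\prod_{i\notin S}b_{x(i)}(\mat B_i)\prod_{i\in S}y_{x(i)}(\mat B_i),\\
\gamma_x(\mat C)&=\prod_{i\notin S}c_{x(i)}(\mat C_i)\prod_{i\in S}z_{x(i)}(\mat C_i).
\end{align*}
\end{notation}

A permutation \(g\) of \(I\) sends a word \(x\) to the word \(x\circ g\). The next
lemma says that permuting the words in the second or third factor destroys the sum,
as soon as the set \(S\) is moved.

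\begin{lemma}\label{lem:isolate}
For permutations \(g\) and \(g'\) of \(I\), put
\(\mathcal T_{g,g'}=\sum_{x}\alpha_x\otimes\beta_{x\circ g}\otimes\gamma_{x\circ g'}\),
where the sum runs over all words. Then \(\mathcal T_{1,1}=\mathcal T\). Moreover,
\(\mathcal T_{g,g'}=0\) whenever \(g(S)\ne S\) or \(g'(S)\ne S\).
\end{lemma}

\begin{proof}
By trilinearity it is enough to evaluate on Kronecker products. In
\(\beta_{x\circ g}(\mat B)\), the letter \(p=x(j)\) occurs in exactly one factor,
namely
\[
\beta^{(j)}_p=
\begin{cases}
y_p(\mat B_{g^{-1}(j)})&\text{if }j\in g(S),\\
b_p(\mat B_{g^{-1}(j)})&\text{otherwise.}
\end{cases}
\]
Define \(\gamma^{(j)}_p\) in the same way from \(g'\), \(z_p\), \(c_p\)
and~\(\mat C\). The letters of a word vary independently, so the sum over the words
factors:
\begin{equation}\label{eq:factor}
\mathcal T_{g,g'}(\mat A,\mat B,\mat C)=
\prod_{j\notin S}\Bigl(\sum_{p}a_p(\mat A_j)\,\beta^{(j)}_p\gamma^{(j)}_p\Bigr)
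\prod_{j\in S}\Bigl(\sum_{p}\kappa_p\,\beta^{(j)}_p\gamma^{(j)}_p\Bigr).
\end{equation}
If \(g=g'=1\), then \eqref{eq:dec} and \eqref{eq:M2} turn \eqref{eq:factor}
into~\eqref{eq:target}.

Suppose now that \(g(S)\ne S\) or \(g'(S)\ne S\). The three sets have the same size,
so some \(j\in S\) lies outside \(g(S)\cap g'(S)\). The factor of~\eqref{eq:factor}
at this \(j\) is a value of one of the three bilinear forms in~\eqref{eq:M1}. It is
therefore zero.
\end{proof}

\subsection{One product per orbit}
\begin{theorem}\label{thm:fold}
Let \(\Gamma\) be a group of permutations of \(I\) such that \(g(S)\ne S\) for every
\(g\in\Gamma\setminus\{1\}\). Let \(\Omega\) be the set of orbits of \(\Gamma\) on
the words with at most \(h\) idle letters, and choose a word \(x_O\) in each
orbit~\(O\). Then
\begin{equation}\label{eq:fold}
\mathcal T=\sum_{O\in\Omega}
\Bigl(\sum_{x\in O}\alpha_x\Bigr)\otimes
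\Bigl(\sum_{g\in\Gamma}\beta_{x_O\circ g}\Bigr)\otimes
\Bigl(\sum_{g\in\Gamma}\gamma_{x_O\circ g}\Bigr).
\end{equation}
In particular, there is a decomposition
\(\FMMA{m^{d}}{k^{d}}{(n^{d}w^{h})}{|\Omega|}\) over~\(\K\).
\end{theorem}

\begin{proof}
By \cref{lem:isolate} and the hypothesis on \(\Gamma\),
\[
\mathcal T=\sum_{g,g'\in\Gamma}\mathcal T_{g,g'}
=\sum_{x}\alpha_x\otimes\Bigl(\sum_{g\in\Gamma}\beta_{x\circ g}\Bigr)
\otimes\Bigl(\sum_{g\in\Gamma}\gamma_{x\circ g}\Bigr).
\]
A word \(x\) with more than \(h\) idle letters has one of them outside~\(S\). Then
\(\alpha_x=0\), and the word can be dropped. For the remaining words, the second and
third factors depend only on the orbit of~\(x\). Collecting the terms of each orbit
gives~\eqref{eq:fold}.
\end{proof}

We call \eqref{eq:fold} the \emph{folded decomposition}. It involves no division and
no root of unity. The simplest choice of group is a cyclic one, whose orbits are
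necklaces. Write
\[
\nu(r,e)=\frac1e\sum_{f\mid e}\varphi(f)\,r^{e/f}
\]
for the number of necklaces of length \(e\) on \(r\) letters, where \(\varphi\) is
Euler's function.

\begin{corollary}\label{cor:cyclic}
Suppose that a decomposition \(\FMMA{m}{k}{n}{r}\) exists over an infinite
field~\(\K\), and that \(w=r+n-(m+k)n\) is positive. Then for every \(e\ge2\) there
is, over~\(\K\), a decomposition
\[
\FMMA{m^{e-1}}{k^{e-1}}{(n^{e-1}w)}{\nu(r,e)+n\,r^{e-1}}.
\]
\end{corollary}

\begin{proof}
\Cref{lem:marker} provides a marker with \(t=n\). Apply \cref{thm:fold} with
\(I=\mathbb Z/e\mathbb Z\), \(S=\{0\}\) and the group of translations. The words
without an idle letter form \(\nu(r,e)\) orbits. Every orbit of words with exactly
one idle letter contains a unique word whose idle letter is at position~\(0\). There
are \(n\,r^{e-1}\) such words.
\end{proof}

\begin{remark}\label{rem:gain}
Plain recursion on \(e-1\) levels, repeated \(w\) times, treats the same format with
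\(w\,r^{e-1}\) multiplications. Folding uses about \((r/e+n)\,r^{e-1}\). The gain is
close to \(e\) when \(w\) is close to \(r\) and \(en\) is small compared with~\(r\).
The best inputs are therefore \emph{thin} algorithms, with a small~\(n\), even if
their own exponent is worse than Strassen's.
\end{remark}

\section{Rational algorithms with exponents below~\texorpdfstring{\(2.73\)}{2.73}}
\label{sec:algorithms}
We use three published families of inputs, all with rational coefficients. Only
their formats and their numbers of terms matter.
\begin{description}
\item[(i)] The decomposition \(\FMMA{6}{6}{2}{56}\), recorded in the
catalogue~\cite{FMMDB}.
\item[(ii)] The decomposition \(\FMMA{5}{6}{2}{47}\), see~\cite{FMMDB}
and~\cite{AlphaEvolve}.
\item[(iii)] The decompositions \(\FMMA{q}{q}{2}{(3q^2+q)/2}\) of Hopcroft and
Kerr~\cite{HK}, for \(q=7,8,9\).
\end{description}
The next theorem answers \cref{q:main} positively.

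\begin{theorem}\label{thm:main}
There is a decomposition \(\FMMA{216}{216}{272}{2\,810\,668}\) over~\(\QQ\), and its
exponent is less than~\(2.724\). More generally, every decomposition listed in
\cref{tab:results} exists over~\(\QQ\), with an exponent at most the value shown.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccllrc}
\toprule
Input & \(w\) & \(e\) & \(\Gamma\) & Folded format & Multiplications & Exponent\\
\midrule
\(\FMMA{6}{6}{2}{56}\) & 34 & 3 & cyclic & \(\Fmt{36}{36}{136}\) & \(64\,848\) & \(2.752\)\\
 & 34 & 4 & cyclic & \(\Fmt{216}{216}{272}\) & \(2\,810\,668\) & \(\mathbf{2.724}\)\\
 & 34 & 5 & cyclic & \(\Fmt{1296}{1296}{544}\) & \(129\,815\,392\) & \(\mathbf{2.717}\)\\
 & 34 & 7 & order 21 & \(\Fmt{7776}{7776}{36992}\) & \(105\,006\,313\,232\) & \(\mathbf{2.678}\)\\
\midrule
\(\FMMA{5}{6}{2}{47}\) & 27 & 4 & cyclic & \(\Fmt{125}{216}{216}\) & \(1\,428\,142\) & \(2.730\)\\
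 & 27 & 5 & cyclic & \(\Fmt{625}{1296}{432}\) & \(55\,628\,401\) & \(2.720\)\\
\midrule
\(\FMMA{7}{7}{2}{77}\) & 51 & 4 & cyclic & \(\Fmt{343}{343}{408}\) & \(9\,702\,847\) & \(2.729\)\\
\(\FMMA{8}{8}{2}{100}\) & 70 & 4 & cyclic & \(\Fmt{512}{512}{560}\) & \(27\,002\,550\) & \(2.730\)\\
\(\FMMA{9}{9}{2}{126}\) & 92 & 4 & cyclic & \(\Fmt{729}{729}{736}\) & \(67\,016\,628\) & \(2.733\)\\
\bottomrule
\end{tabular}
\caption{Folded decompositions over \(\QQ\). Exponents are rounded up.}
\label{tab:results}
\end{table}

\begin{proof}
For the input (i), \eqref{eq:w} gives \(w=56+2-12\cdot2=34\). With \(e=4\),
\cref{cor:cyclic} yields the format \(\Fmt{6^3}{6^3}{(2^3\cdot34)}\) and the number
of terms
\[
\frac{56^4+56^2+2\cdot56}{4}+2\cdot56^3=2\,459\,436+351\,232=2\,810\,668.
\]
The exponent is \(3\ln(2\,810\,668)/\ln(216^2\cdot272)=2.7235\ldots\) The other
cyclic rows follow from the same corollary, with
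\[
\nu(r,3)=\frac{r^3+2r}{3},\qquad\nu(r,4)=\frac{r^4+r^2+2r}{4},\qquad
\nu(r,5)=\frac{r^5+4r}{5}.
\]

For the remaining row, take \(I=\mathbb F_7\) and \(S=\{0,1\}\). Let \(\Gamma\) be
the group of the \(21\) maps \(i\mapsto\lambda i+\mu\) with \(\lambda\in\{1,2,4\}\).
An element that preserves \(S\) has odd order, so it fixes both \(0\) and \(1\) and
is the identity. Hence \cref{thm:fold} applies with \(r=56\), \(t=2\), \(h=2\) and
\(d=5\). The format is \(\Fmt{6^5}{6^5}{(2^5\cdot34^2)}\).

We count the orbits by Burnside's lemma, among the words with at most two idle
letters. The identity fixes \(56^7+7\cdot2\cdot56^6+21\cdot4\cdot56^5=4004\cdot56^5\)
of them. Each of the six \(7\)-cycles fixes~\(56\). The other fourteen elements have
cycles of lengths \(1\), \(3\) and \(3\), and each of them fixes \(58\cdot56^2\).
Therefore
\[
|\Omega|=\frac{4004\cdot56^5+6\cdot56+14\cdot58\cdot56^2}{21}=105\,006\,313\,232.
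\qedhere
\]
\end{proof}

Setting some columns of \(\mat B\) to zero in the last two rows gives square base
cases. They rely only on the algorithms of Hopcroft and Kerr.

\begin{corollary}
Over \(\QQ\), two \(512{\times}512\) matrices can be multiplied with \(27\,002\,550\)
multiplications, and two \(729{\times}729\) matrices with \(67\,016\,628\). The
exponents are less than \(2.743\) and \(2.734\) respectively.
\end{corollary}

For comparison, in size \(512\), four levels of the \(48\)-multiplication algorithm
and one of Strassen's use \(37\,158\,912\) multiplications. Two levels of the former
and one level of the \(32{\times}32\) algorithm of~\cite{LITA} use
\(32\,709\,888\).

\section{LRP representation of a folded decomposition}\label{sec:LRP}
As in~\cite{DPS}, an algorithm can be stored as three matrices
\([\mat L;\mat R;\mat P]\). The rows of \(\mat L\), \(\mat R\) and
\(\mat P^{\intercal}\) hold the coefficients of the forms \(a_p\), \(b_p\)
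and~\(c_p\). We include here the idle indices. Let \(\kappa\) be the column of the
\(\kappa_p\), and let \(\mat R_0\) and \(\mat P_0^{\intercal}\) hold the coefficients
of the forms \(y_p\) and~\(z_p\). In \cref{lem:marker}, these are obtained by linear
algebra in dimension \(r+n\), which is \(58\) for the input~(i).

Order \(I\) so that \(S\) comes last. Let \(\mat\Sigma\) be the \(0/1\) matrix whose
rows are the indicator vectors of the orbits in \(\Omega\), among all words. Let
\(\mat D\) be the diagonal matrix with entries \(|\Gamma|/|O|\).

\begin{lemma}
With the entries of the target matrices ordered as in the Kronecker products, the
folded decomposition \eqref{eq:fold} is represented by
\begin{equation}\label{eq:LRP}
\bigl[\ \mat\Sigma\,(\mat L^{\otimes d}\otimes\kappa^{\otimes h})\ ;\
\mat D\,\mat\Sigma\,(\mat R^{\otimes d}\otimes\mat R_0^{\otimes h})\ ;\
(\mat P^{\otimes d}\otimes\mat P_0^{\otimes h})\,\mat\Sigma^{\intercal}\mat D\ \bigr].
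\end{equation}
\end{lemma}

\begin{proof}
The rows of \(\mat L^{\otimes d}\otimes\kappa^{\otimes h}\) are the
forms~\(\alpha_x\), and likewise for \(\beta_x\) and~\(\gamma_x\). When \(g\) runs
over \(\Gamma\), the word \(x_O\circ g\) takes each value in \(O\) exactly
\(|\Gamma|/|O|\) times.
\end{proof}

The large matrices in \eqref{eq:LRP} never need to be stored. The algorithm of
\cref{thm:main} is specified by six matrices with \(58\) rows or columns, and by the
cyclic shift of words of length four.

\section{Folding versus plain recursion}\label{sec:recursion}
Plain recursion leaves the exponent of an algorithm unchanged, whereas folding can
lower it. Consider the rational decomposition \(\FMMA{4}{4}{4}{48}\) of~\cite{DPS},
for which \(w=20\). With \(e=4\) and \(e=5\), \cref{cor:cyclic} gives the rational
decompositions
\[
\FMMA{64}{64}{1280}{1\,770\,072}\qquad\text{and}\qquad
\FMMA{256}{256}{5120}{72\,194\,496}.
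\]
Their exponents are less than \(2.790\) and \(2.766\), against
\(\log_448\approx2.7925\).

This is a general phenomenon. Coppersmith and Winograd~\cite{CW} proved that no
single base case attains~\(\omega\), by way of approximate algorithms and the
asymptotic sum inequality. Folding exhibits a better exact base case at an explicit
depth.

\begin{corollary}
Consider a decomposition \(\FMMA{n}{n}{n}{r}\) over an infinite field, with
\(n\ge2\) and \(r\ge3n^2\). For every \(e\ge3r^{1/3}\), the decomposition of
\cref{cor:cyclic} has an exponent strictly less than \(\log_nr\).
\end{corollary}

\begin{proof}
Put \(\tau=\log_nr\). The three folded dimensions have product \(n^{3(e-1)}w\). So we
must show that the number of terms is less than \(r^{e-1}w^{\tau/3}\). Since
\(w=r+n-2n^2>n^2\), we have \(w^{\tau/3}>r^{2/3}\). On the other hand
\(\nu(r,e)\le r^e/e+r^{e/2}\), so the number of terms is at most
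\(r^{e-1}(r/e+n+1)\). Here \(r/e\le\frac13r^{2/3}\) by the choice of~\(e\). Moreover
\(r^{2/3}\ge3^{2/3}\,2^{1/3}\,n>\frac94n\), whence
\(n+1\le\frac32n<\frac23r^{2/3}\).
\end{proof}

The hypothesis \(r\ge3n^2\) is always met by two recursion levels of a square
algorithm. Indeed, the rank is at least \(2n^2-1\)~\cite{AS}, and
\((2n^2-1)^2\ge3n^4\) for \(n\ge2\).

\section{Conclusion}
A permutation group acting on the levels of a recursion divides the number of
products by nearly its order, once one level is replaced by a marker. Applied to
known thin algorithms, this brings the exponent of explicit rational base cases down
to \(2.724\) in dimensions below~\(300\), and to \(2.678\) in dimensions
below~\(37\,000\).

These bounds concern the number of multiplications. We have not minimized the number
of additions in~\eqref{eq:LRP}, nor studied the size of the coefficients or the
numerical accuracy, and we make no claim about running times. The freedom in the
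choice of the marker is a natural place to start on these questions.

\Cref{rem:gain} also gives a new reason to search for thin algorithms, whose own
exponents are unremarkable. For instance, a rational decomposition
\(\FMMA{6}{6}{2}{54}\), if one exists, would give an exponent below \(2.70\) for the
format \(\Fmt{1296}{1296}{512}\).

\begin{thebibliography}{99}
\bibitem{AS} A.~Alder and V.~Strassen.
On the algorithmic complexity of associative algebras.
\emph{Theoret. Comput. Sci.}, 15:201--211, 1981.
\bibitem{AL} J.~Alman and B.~Li.
Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.
\bibitem{ABZ} A.~Amanov, M.~van den Berg and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{CKSU} H.~Cohn, R.~Kleinberg, B.~Szegedy and C.~Umans.
Group-theoretic algorithms for matrix multiplication. In \emph{Proc. FOCS}, 2005.
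\bibitem{CU} H.~Cohn and C.~Umans.
Fast matrix multiplication using coherent configurations. In \emph{Proc. SODA}, 2013.
\bibitem{CW} D.~Coppersmith and S.~Winograd.
On the asymptotic complexity of matrix multiplication.
\emph{SIAM J. Comput.}, 11(3):472--492, 1982.
\bibitem{DPS} J.-G.~Dumas, C.~Pernet and A.~Sedoglavic.
A non-commutative algorithm for multiplying \(4{\times}4\) matrices using 48
non-complex multiplications. arXiv:2506.13242, 2025.
\bibitem{FJM} C.~Flavi, J.~Jelisiejew and M.~Micha{\l}ek.
Symmetric powers: structure, smoothability, and applications. Preprint, 2024.
\bibitem{HK} J.~E.~Hopcroft and L.~R.~Kerr.
On minimizing the number of multiplications necessary for matrix multiplication.
\emph{SIAM J. Appl. Math.}, 20(1):30--36, 1971.
\bibitem{HM} J.~E.~Hopcroft and J.~Musinski.
Duality applied to the complexity of matrix multiplications and other bilinear forms.
In \emph{Proc. STOC}, pages 73--87, 1973.
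\bibitem{LITA} K.~Khoruzhii et al.
The LITA trilinear aggregation schemes, 2026. The count \(14197\) for size \(32\) is
quoted from \cite[Table~1]{SB}.
\bibitem{AlphaEvolve} A.~Novikov et al.
AlphaEvolve: a coding agent for scientific and algorithmic discovery.
arXiv:2506.13131, 2025.
\bibitem{OpenAI} OpenAI.
An upper bound of \(9/4\) for the matrix multiplication exponent. Preprint, 2026.
\bibitem{Pan} V.~Ya.~Pan.
Trilinear aggregating with implicit canceling for a new acceleration of matrix
multiplication. \emph{Comput. Math. Appl.}, 8(1):23--34, 1982.
\bibitem{Schonhage} A.~Sch\"onhage.
Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10(3):434--455, 1981.
\bibitem{SZ} O.~Schwartz and E.~Zwecher.
Towards faster feasible matrix multiplication by trilinear aggregation.
arXiv:2508.01748, 2025.
\bibitem{FMMDB} A.~Sedoglavic.
Catalogue of fast matrix multiplication algorithms. \url{https://fmm.univ-lille.fr}.
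\bibitem{Smirnov} A.~V.~Smirnov.
The bilinear complexity and practical approximation of matrix multiplication.
\emph{Comput. Math. Math. Phys.}, 53(12):1781--1795, 2013.
\bibitem{SB} E.~Solomonik and M.~Bl\"aser.
Simultaneous matrix multiplication by tensor contraction aggregation.
arXiv:2610.26563, 2026.
\bibitem{Strassen} V.~Strassen.
Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.
\end{thebibliography}

\appendix
\crefalias{section}{appendix}
\section{An algorithm with integer coefficients}\label{sec:integer}
The algorithm of~\cite{DPS} needs an inverse of~\(2\), and \cref{lem:marker} may
introduce denominators. \Cref{thm:fold} itself holds over any commutative ring. It
can therefore be applied to the integer marker of \cref{ex:outer}, and the result
depends on no earlier fast algorithm.

\begin{theorem}
There is a decomposition \(\FMMA{1024}{1024}{729}{124\,491\,424}\) over
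\(\mathbb Z\). It is valid over every ring, and its exponent is less than~\(2.734\).
\end{theorem}

\begin{proof}
In \cref{ex:outer} we have \(r=16\), \(t=1\) and \(w=9\). Take \(I=\mathbb F_8\), any
subset \(S\) with three elements, and the group \(\Gamma\) of the \(56\) invertible
affine maps of~\(\mathbb F_8\). Each of the seven non-trivial translations has four
cycles of length~\(2\). Each of the other \(48\) non-trivial elements has one fixed
point and one cycle of length~\(7\). None of them preserves a set of size three.
Hence \cref{thm:fold} applies with \(h=3\) and \(d=5\), and the format is
\(\Fmt{4^5}{4^5}{9^3}\).

Consider the words with at most three idle letters. The identity fixes
\(\sum_{j=0}^{3}\binom8j16^{8-j}=6648\cdot16^5\) of them. A non-trivial translation
fixes \(16^4+4\cdot16^3=81\,920\), and an element of order~\(7\) fixes
\(16\cdot17=272\). By Burnside's lemma,
\[
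|\Omega|=\frac{6648\cdot16^5+7\cdot81\,920+48\cdot272}{56}=124\,491\,424.
\]
The exponent is \(3\ln(124\,491\,424)/\ln(1024^2\cdot729)=2.7338\ldots\)
\end{proof}
\end{document}
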